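# Sharp Bias and Discrete-Time Convergence of Langevin Sampling with Landing under Nonconvex Equality and Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Overdamped Langevin with Landing (OLLA), due to Jeon, Muehlebach and Tao, is a projection-free sampler for a target $\rho_\Sigma\propto e^{-f}d\sigma_\Sigma$ on a nonconvex set $\Sigma=\{h=0,\ g\le0\}$. Its existing convergence theory is restricted to continuous time, and the mixed case rests on additional hypotheses about the boundary and the unknown law of the process. This article removes those hypotheses and treats the diffusion and its Euler–Maruyama discretization together. For landing rate $\alpha$ and any step size $0\le\Delta t\le\alpha^{-2}$, we prove
$$W_2(\rho_t,\rho_\Sigma)\le Ce^{-\lambda_1t}+C\alpha^{-1}\ln^3\alpha ,$$
where $\lambda_1$ is the Neumann spectral gap and $\Sigma$ may have corners. The second term is optimal up to the logarithm: whenever $\Sigma$ has a boundary, the diffusion has a bias of order at least $1/\alpha$. This corrects the earlier claim of exact convergence at a fixed landing rate. As consequences, the algorithm reaches accuracy $\delta$ in $\tilde O(\delta^{-2})$ iterations without projections or Hessians, and a growing landing rate restores exact exponential convergence.

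## 1 Introduction

Many sampling problems in statistics and molecular simulation have a feasible set that is known only through nonlinear equations and inequalities. Projecting onto such a set is itself a nonconvex problem. Jeon, Muehlebach and Tao [1] avoid this step with OLLA, which removes the noise in the directions normal to the active constraints and adds a restoring drift of strength $\alpha$.

The main theorem of [1] asserts exponential convergence in $W_2$ of the continuous dynamics under mixed constraints, at the log-Sobolev rate $\lambda_{\rm LSI}$. It needs three additional assumptions, (M1)–(M3). These require projected level sets to lie in the interior of $\Sigma$, their boundaries to move slowly, and the projected law to have a uniformly bounded density. A guarantee for the discrete algorithm is left open there.

We compare OLLA path by path with the normally reflected Langevin diffusion on $\Sigma$. This requires no density for the law of OLLA and gives the following results.

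- **(Convergence in continuous and discrete time)** One bound, uniform in time, covers the SDE and its Euler–Maruyama (EM) scheme for any number of equality and inequality constraints (Theorem 3). It uses none of (M1)–(M3), and its exponent is $\lambda_1\ge\lambda_{\rm LSI}$.
- **(Sharp bias)** For every problem with a boundary, the SDE has a bias of order $1/\alpha$ up to logarithms (Theorems 2 and 3). If $\alpha$ grows with time, the bias disappears and the rate $\lambda_1$ is kept (Corollary 2).
- **(Iteration complexity)** The discrete algorithm needs $\tilde O(\delta^{-2})$ iterations to reach $W_2$-accuracy $\delta$, even if its curvature correction is dropped (Corollary 1).

## 2 Related Works

Landing comes from constrained optimization, see for example [4]. Zhang, Liu and Tong [3] used it for equality-constrained sampling. The closest work is [1]. Its sequel [2] develops underdamped variants and diffusion models.

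Projected Langevin algorithms have been analyzed on convex sets [6, 7] and on polyhedra [8]. For smooth full-dimensional nonconvex domains, Ni, Wang, Wang and Zhu [5] recently obtained $\tilde O(\delta^{-4})$ iterations in $W_2$, with one projection per step. Our count is $\tilde O(\delta^{-2})$, needs no projection, and allows corners and equality constraints. On the other hand, [5] handles stochastic gradients and, under further assumptions, tracks the dimension. We do neither. On manifolds without boundary, $\tilde O(\delta^{-2})$ bounds are known for a scheme based on the exponential map [9]. Error bounds for smooth observables, using geodesic or reflection steps, appear in [10, 11, 12].

Our proofs borrow several ideas.

- The bias is an instance of sticky reflection [13, 14]. Warren [15] studied sticky and reflected Brownian motions on a half-line driven by the same noise.
- The exponential weight that absorbs nonconvexity is due to Lions and Sznitman [16].
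- Distances that are flat in the reflection directions come from the theory of polyhedral Skorokhod and hysteresis maps [17, 18]. Słomiński [19] used that theory for penalization on convex polyhedra.
- Combining Neumann smoothing with a transport inequality [20] is also the route of [5] on smooth domains.

The new ingredients are a smooth flattened distance that tolerates curvature and the loss of normal noise (Lemma A.2), and a bound on the time spent at corners (Lemma E.3).

## 3 Preliminaries & Notations

Let $f:\mathbb R^d\to\mathbb R$, $h:\mathbb R^d\to\mathbb R^m$ and $g:\mathbb R^d\to\mathbb R^l$ be smooth, with $0\le m<d$ and $l\ge0$. Fix a repulsion parameter $\epsilon>0$. As in [1], put
$$I_x=\{j: g_j(x)\ge0\},\quad J=(h,\ g_{I_x}+\epsilon\mathbf 1),\quad G=\nabla J\nabla J^T,\quad \Pi=\mathrm{Id}-\nabla J^TG^{-1}\nabla J .$$
The constraint violation is $\operatorname{vio}(x)=\max\{|h(x)|,g_1(x)^+,\dots,g_l(x)^+\}$, so that $\Sigma=\{\operatorname{vio}=0\}$. The following is assumed throughout.

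**Assumption 1.** The set $\Sigma$ is nonempty and connected. For some $M>0$, the set $D=\{\operatorname{vio}\le M\}$ is compact, $X_0\in D$ almost surely, and $\nabla J(x)$ has full row rank for all $x\in D$.

On $\Sigma$, the rank condition is the linear independence constraint qualification (LICQ). Off $\Sigma$, it is the invertibility of $G$ that [1] also uses to define the dynamics. Compactness of $D$ is automatic when $h$ is coercive. Since each set $\{x\in D:g_I(x)\ge0\}$ is compact, $G^{-1}$ is bounded on $D$.

Thus $\Sigma$ is a compact manifold with corners. Let $\sigma_\Sigma$ be its surface measure and $\rho_\Sigma\propto e^{-f}d\sigma_\Sigma$. The spectral gap is
$$\lambda_1=\inf_\varphi\frac{\int|\nabla_\Sigma\varphi|^2d\rho_\Sigma}{\operatorname{Var}_{\rho_\Sigma}\varphi}>0 .$$
It satisfies $\lambda_1\ge\lambda_{\rm LSI}$ [25]. We write $\rho_t$ for the law of $X_t$ and $\pi$ for a measurable nearest-point map onto $\Sigma$.

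## 4 Main results

### 4.1 OLLA and its Euler–Maruyama Discretization

In Itô form, OLLA is the SDE
$$dX_t=-\big[\Pi\nabla f+\nabla J^TG^{-1}(\alpha J+\tau)\big](X_t)\,dt+\sqrt2\,\Pi(X_t)\,dW_t,\qquad \tau_i=\operatorname{Tr}(\nabla^2J_i\,\Pi).\tag{1}$$
Our statements about (1) hold for every weak solution. As in [1], we do not address existence.

By Itô's formula, $dh=-\alpha h\,dt$, and $dg_j=-\alpha(g_j+\epsilon)\,dt$ on every time interval where $g_j(X_t)>0$. This gives the landing property [1, Lemma 1]:
$$\operatorname{vio}(X_t)\le Me^{-\alpha t},\qquad g(X_t)\le0\ \text{ for }t\ge\alpha^{-1}\ln(1+M/\epsilon).\tag{2}$$

For a step size $\Delta t>0$, let $t_k=k\Delta t$ be the grid times. For $t_k\le t<t_{k+1}$, the interpolated EM scheme is
$$X_t=X_{t_k}-(t-t_k)\big[\Pi\nabla f+\nabla J^TG^{-1}(\alpha J+\hat\tau_k)\big](X_{t_k})+\sqrt2\,\Pi(X_{t_k})(W_t-W_{t_k}).\tag{3}$$
The next iterate $X_{t_{k+1}}$ is the left limit of (3) if that point lies in $D$. Otherwise the step is rejected and $X_{t_{k+1}}=X_{t_k}$. Some safeguard of this kind is needed, because a Gaussian step can reach points where $G$ is singular.

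The trace estimate $\hat\tau_k$ may be any $\mathcal F_{t_k}$-measurable vector with $|\hat\tau_k|\le\bar\tau$. Examples are the exact trace, the Hessian-free choice $\hat\tau_k=0$ (OLLA-H with $N=0$ in [1]), and Hutchinson's estimator [26] with Rademacher probes or Gaussian probes rescaled to length $\sqrt d$.

By convention, $\Delta t=0$ refers to (1), and then every time is a grid time. Unless stated otherwise, constants $c,C>0$ depend only on $f,h,g,M,\epsilon,\bar\tau$.

### 4.2 Non-asymptotic Convergence Analysis

**Equality-Only Scenario.** Without inequalities, a fixed landing rate suffices.

**Theorem 1 (Equality-constrained OLLA).** *Let $l=0$ and $\alpha>0$. If $\Delta t>0$, suppose that $\mathbb E[\hat\tau_k\mid X_s,\,s\le t_k]=\tau(X_{t_k})$. For $0\le\Delta t\le\min\{\frac14,\frac1{2\alpha}\}$ and all grid times $t$,*
$$W_2(\rho_t,\rho_\Sigma)\le C_\alpha\Big((1+t\,\mathbb 1_{\alpha=\lambda_1})\,e^{-\min\{\alpha,\lambda_1\}t}+\sqrt{\Delta t}\Big),$$
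*where $C_\alpha$ may also depend on $\alpha$.*

For comparison, [1, Theorem 1] gives the exponent $\lambda_{\rm LSI}$ when $\Delta t=0$ and $\alpha>2\lambda_{\rm LSI}$. The exponent $\min\{\alpha,\lambda_1\}$ is optimal for (1). To see this, test against $|h|$ when $X_0\notin\Sigma$, and against a first eigenfunction when $X_0\in\Sigma$.

**Inequality Scenario.** Inequalities change the picture, whether or not equalities are present. A bounded drift needs a positive amount of time to do the work of reflection, so the process spends positive time on $\partial\Sigma$.

**Theorem 2 (A fixed landing rate is biased).** *Suppose some $g_j$ vanishes at a point of $\Sigma$. There is $c>0$, depending only on $f,h,g$, such that for all $\alpha,\epsilon>0$ every solution of (1) satisfies*
$$\limsup_{t\to\infty}W_2(\rho_t,\rho_\Sigma)\ \ge\ \limsup_{t\to\infty}W_1(\rho_t,\rho_\Sigma)\ \ge\ \frac{c}{1+\alpha\epsilon}.$$

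**Remark 1 (Relation to earlier statements).** For solutions of (1) on a set with boundary, Theorem 2 rules out the exact convergence asserted in [1, Theorems 2 and 3]. It also rules out the stationarity of $\rho_\Sigma$ stated in [2, Proposition 1]. The entropy argument of [1] presumes that the law does not charge $\partial\Sigma$. If it does, the KL divergences in those bounds are infinite.

For example, take $\Sigma=[-1,1]$, $f=0$ and $g=(x-1,-x-1)$. Then (1) is a sticky Brownian motion, with invariant law proportional to $dx+(\alpha\epsilon)^{-1}(\delta_{-1}+\delta_1)$.

**Mixed Scenario.** Our main theorem shows that, up to logarithms, the error is no larger than this unavoidable bias, even after discretization.

**Theorem 3 (Mixed-constrained OLLA).** *For all $\alpha\ge2$, all $0\le\Delta t\le\alpha^{-2}$ and all grid times $t$,*
$$W_2(\rho_t,\rho_\Sigma)\le Ce^{-\lambda_1t}+C\,\frac{\ln^3\alpha}{\alpha}.$$
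*If no two of the $g_j$ vanish at a common point of $\Sigma$, then $\ln^3\alpha$ can be replaced by $\ln\alpha$.*

The proof drives OLLA and the reflected diffusion by the same Brownian motion. Their noise coefficients differ by order one during a fraction of time of order $1/\alpha$, so the usual squared-distance estimate gives only $\alpha^{-1/2}$. We flatten the squared distance in the normal directions, so that the landing drift absorbs this mismatch on each face. At corners the landing drift need not be a nonnegative combination of inward normals, and we show separately that its total effect there is $\tilde O(1/\alpha)$. Smoothing by the reflected semigroup then makes the estimate uniform in time.

### 4.3 Iteration Complexity & Removal of the Bias

**Corollary 1 (Iteration complexity).** *Let $\delta\in(0,\frac12)$, $\alpha=C\delta^{-1}\ln^3(1/\delta)$ with $C$ large enough, and $\Delta t=\alpha^{-2}$. After $O(\delta^{-2}\ln^7(1/\delta))$ steps, every iterate of (3) has law within $\delta$ of $\rho_\Sigma$ in $W_2$.*

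This is Theorem 3 with $t\ge\lambda_1^{-1}\ln(2C/\delta)$. It includes $\hat\tau_k=0$, which supports the empirical finding in [1] that the curvature correction can be skipped.

**Corollary 2 (Exact exponential convergence).** *Replace $\alpha$ in (1) by $\alpha_t=e^{\gamma t}$ with $\gamma>\lambda_1$. Then every solution satisfies $W_2(\rho_t,\rho_\Sigma)\le C_\gamma e^{-\lambda_1t}$ for all $t\ge0$.*

## 5 Conclusion & Future works

Under a rank condition, compactness and connectedness, OLLA and its EM scheme approach the target at the spectral-gap rate, up to a bias of order $\tilde O(1/\alpha)$. For the SDE on any set with boundary, this order is sharp up to logarithms.

Three questions remain. Our constants come from compactness and are not explicit in the dimension. The logarithmic factors may be removable. Finally, the lower bound concerns the SDE, so it does not exclude a better iteration count from a special tuning of $\alpha$ and $\Delta t$.

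## A Basic Properties of $\Sigma$

### A.1 Notations

Fix a small compact neighborhood $U\subset D$ of $\Sigma$. The following objects are smooth on $U$.

| Symbol | Definition |
|---|---|
| $p$ | nearest-point projection onto $\mathcal M=\{h=0\}$ |
| $P$ | orthogonal projector onto $\ker\nabla h$ |
| $n_j$ | $P\nabla g_j$ |
| $\Gamma_{ij}$, $\Gamma_I$ | $\langle n_i,n_j\rangle$, and its principal submatrix indexed by $I$ |
| $b$ | $-P\nabla f-\nabla h^T(\nabla h\nabla h^T)^{-1}(\operatorname{Tr}\nabla^2h_iP)_i$ |
| $\mathcal L\varphi$ | $\langle b,\nabla\varphi\rangle+\operatorname{Tr}(P\nabla^2\varphi)$ |

On $\mathcal M$ we have $\nabla p=P$, $b=-P\nabla f+\sum_k\nabla^2p(Pe_k,Pe_k)$ and $\mathcal L=\Delta_{\mathcal M}-\langle P\nabla f,\nabla\rangle$.

By LICQ, $h$ and the active $g_j$ are part of a coordinate system near each point of $\Sigma$. Together with compactness and connectedness, this gives the following facts.

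- **(G1)** We have $\operatorname{dist}(x,\Sigma)\le C\operatorname{vio}(x)$ on $D$. Any $y,y'\in\Sigma$ are joined by a path in $\Sigma$ of length at most $C|y-y'|$.
- **(G2)** For $z,y\in\mathcal M\cap U$ and smooth $\varphi$, we have $\varphi(z)-\varphi(y)=\langle P\nabla\varphi(y),z-y\rangle+O_\varphi(|z-y|^2)$.
- **(G3)** After shrinking $U$, there is $r_0>0$ such that each $\Gamma_I$ is uniformly positive definite on $U\cap\{|g_I|\le2r_0\}$. Using a cutoff, we fix smooth uniformly positive definite matrices $B_I$ on $U$ with $B_I=\Gamma_I^{-1}$ on $\{|g_I|\le r_0\}$.

For nonempty $A\subset[l]$, put $\xi^A=B_A\mathbf 1$, padded with zeros when needed, and define the landing direction $\nu_A=\sum_{j\in A}\xi^A_jn_j$. Then
$$\langle\mathbf 1,\xi^A\rangle\ge c,\qquad \nabla g_I\,\nu_A=\Gamma_I\xi^A\quad\text{for }I\supset A.\tag{4}$$

### A.2 A Boundary Weight

**Lemma A.1.** *There is a smooth $\psi$ on $U$ such that $\langle\nabla\psi(y),\nu_A(y)\rangle\ge c$ whenever $y\in\Sigma$, $A\ne\emptyset$ and $g_A(y)=0$. In particular, $\langle\nabla\psi,n_j\rangle\ge c$ on $\Sigma\cap\{g_j=0\}$.*

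*Proof.* Let $0<\delta\le\min\{r_0,1\}$. Choose smooth $\chi_l,\dots,\chi_1:[0,\infty)\to[0,1]$, in this order, such that:

- each $\chi_k$ equals $1$ near $0$ and is supported in $[0,\delta]$;
- $s|\chi_k'(s)|\le\delta$ for all $s$;
- $\chi_{k'}=1$ on $\operatorname{supp}\chi_k$ whenever $k'>k$.

Slowly varying functions of $\ln s$ have these properties. For $K\ge1$, set
$$\psi=\sum_{I\neq\emptyset}K^{|I|}\psi_I,\qquad\psi_I=\chi_{|I|}(|g_I|)\,\mathbf 1^TB_Ig_I .$$
The constants below do not depend on $K$ or $\delta$.

If $I\supset A$, then (4) gives $\langle\nabla\psi_I,\nu_A\rangle\ge c\,\chi_{|I|}(|g_I|)-C\delta$. If $I\not\supset A$, then $|g_{I\cup A}(y)|=|g_I(y)|$ and $|I\cup A|>|I|$, so
$$|\langle\nabla\psi_I,\nu_A\rangle|\le C\chi_{|I\cup A|}(|g_{I\cup A}|).$$
For large $K$, these terms are absorbed by half of the positive terms indexed by $I\cup A$. The cutoff for $I=A$ equals $1$, so the sum is at least $cK/2-C2^lK^l\delta$. Now take $\delta$ small. ∎

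### A.3 Flattening the Squared Distance

For functions of $(y,u)\in U\times\mathbb R^l$, let $\mathcal D_j=\sum_i\Gamma_{ij}(y)\partial_{u_i}$.

**Lemma A.2.** *There are constants $c,C$ and $K_*\ge1$ with the following property. For each $\alpha\ge2$ there is a smooth $\Psi:U\times\mathbb R^l\to[1,C]$, with first and second derivatives bounded by $C$, such that $F_j=2u_j+\mathcal D_j\Psi$ satisfies:*

1. *If $g_j(y)=0$ and $u_j\le1$, then $F_j\le C\alpha^{-2}$.*
2. *If $|g_j(y)|\le c$ and $u_j\ge-1$, or if $u_j\ge C$, then*
$$|\mathcal D_jF_j|\le\epsilon K_*\ln\alpha\,(F_j+C\alpha^{-2}).$$

*Proof.* If $l=0$, take $\Psi=1$. Otherwise, for constants $0=a_0<\dots<a_l$ chosen below and $\kappa=(a_l+2)/r_0^2$, put
$$H_I(y,u)=a_{|I|}-u_I^TB_I(y)u_I-\kappa|g_I(y)|^2,\qquad H_\emptyset=0 .$$

**Step 1: a smooth maximum.** Let $\Psi^0=\mathbb E\max_{I\subset[l]}(H_I+\zeta_I)$, where the $\zeta_I$ are independent with a smooth density supported in $[1,2]$. This is the regularized maximum of [27]. As a function of $(H_I)_I$, it is smooth with bounded derivatives, and its first partial derivatives are nonnegative and sum to one.

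Call $I$ *relevant* if $H_I\ge\max_{I'}H_{I'}-1$. Locally, $\Psi^0$ depends only on the relevant indices. Comparing a relevant $I$ with $\emptyset$ gives
$$u_I^TB_Iu_I+\kappa|g_I|^2\le a_{|I|}+1.\tag{5}$$
Hence $\Psi^0$ takes values in $[1,a_l+2]$ and has bounded derivatives of each order. Moreover, $F_j^0=2u_j+\mathcal D_j\Psi^0$ is a convex combination of the numbers $F^I_j=2u_j+\mathcal D_jH_I$ over relevant $I$.

**Step 2: the sign of $F_j^0$.** Suppose $\kappa g_j(y)^2\le1$, and let $I$ be relevant with $|I|=k$. By (5), $|g_{I\cup\{j\}}(y)|\le r_0$. Therefore
$$\tfrac12F_j^I=u_j-\Gamma_{jI}\Gamma_I^{-1}u_I ,$$
which vanishes if $j\in I$. If $j\notin I$, the Schur complement formula gives
$$1\ge H_{I\cup\{j\}}-H_I=a_{k+1}-a_k-\kappa g_j^2-\frac{(F_j^I/2)^2}{\Gamma_{jj}-\Gamma_{jI}\Gamma_I^{-1}\Gamma_{Ij}} .$$
Together with (5), this yields
$$|\tfrac12F^I_j|\ge c\sqrt{a_{k+1}-a_k-2},\qquad|\tfrac12F_j^I-u_j|\le C\sqrt{a_k+1},$$
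where $c,C$ do not depend on the $a_k$. Choose the $a_k$ recursively so that the first bound exceeds the second by more than $2$. Then $|u_j|>2$, and $F_j^I$ has the sign of $u_j$. Thus, when $\kappa g_j(y)^2\le1$,
$$F^0_j\ge0\ \text{ for }u_j\ge-2,\qquad F_j^0\le0\ \text{ for }u_j\le2.\tag{6}$$

**Step 3: exponential smoothing.** Let $\beta=4\ln\alpha$, and let $k_\beta(v)\propto e^{-\beta|v|}$ be a probability density on $\mathbb R^l$. Put $\Psi=\Psi^0*k_\beta$, with convolution in $u$. The bounds of Step 1 persist, and $F_j=F_j^0*k_\beta$ because $k_\beta$ is even. We also have
$$|F_j^0-2u_j|\le C,\qquad\int_{|v|>1}(1+|v|)k_\beta(v)\,dv\le Ce^{-\beta/2}=C\alpha^{-2}.$$
By (6), it follows that $(F_j^0)^+*k_\beta\le C\alpha^{-2}$ for $u_j\le1$, which proves part 1. Likewise, $(F_j^0)^-*k_\beta\le C\alpha^{-2}$ for $u_j\ge-1$. In that case, since $|\nabla k_\beta|=\beta k_\beta$,
$$|\mathcal D_jF_j|\le C\beta\,|F^0_j|*k_\beta\le C\beta\,(F_j+C\alpha^{-2}).$$
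Finally, if $u_j$ exceeds a large constant, then $F_j\ge1$ and $|\mathcal D_jF_j|\le C$ for every $y$. Part 2 follows by taking $K_*$ large. ∎

## B The Reflected Langevin Diffusion on $\Sigma$

We use the following classical facts about reflecting diffusions on Lipschitz domains.

**Theorem B.1 ([21, 22, 23]).** *Consider the form $\int|\nabla_\Sigma\varphi|^2d\rho_\Sigma$ with domain $H^1(\Sigma)$, in which smooth functions are dense. Its semigroup $T_t$ on $L^2(\rho_\Sigma)$ has a bounded continuous kernel for each $t>0$. From every starting point, the associated diffusion is a weak solution of*
$$dY_t=b(Y_t)dt+\sqrt2P(Y_t)dW_t-\sum_jn_j(Y_t)\,dL^j_t,\qquad Y_t\in\Sigma,\tag{7}$$
*where $L^j$ is continuous, nondecreasing, and grows only when $g_j(Y_t)=0$.*

These results are stated for bounded Euclidean domains with uniformly elliptic coefficients. They apply here because $(p,h)^{-1}$ identifies the product of $\Sigma$ and a small ball in $\mathbb R^m$ with a Lipschitz domain in $\mathbb R^d$. A smooth positive density in the reference measure amounts to a time change.

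**Lemma B.1 (Smoothing).** *Equation (7) has a unique strong solution. For $t\ge1$,*
$$\operatorname{Lip}(T_t\varphi)\le Ce^{-\lambda_1t}\|\varphi\|_{L^2(\rho_\Sigma)}.$$

*Proof.* Let $Y,Y'$ solve (7) with the same noise, starting from $y,y'$. If $g_j(Y)=0$, then (G2) and $g_j(Y')\le0$ give $-\langle Y-Y',n_j(Y)\rangle\le C|Y-Y'|^2$. The same holds with the roles exchanged.

Apply Itô's formula to $e^{K(\psi(Y)+\psi(Y'))}|Y-Y'|^2$. By Lemma A.1, the boundary terms are nonpositive for large $K$. The $dt$ terms are bounded by a constant times the process itself. Hence
$$\mathbb E|Y_t-Y'_t|^2\le Ce^{Ct}|y-y'|^2 .$$
This proves pathwise uniqueness, and the Yamada–Watanabe theorem gives a strong solution.

For smooth $\varphi$, (G2), the Cauchy–Schwarz inequality and the kernel bound now yield
$$|T_{1/2}\varphi(y)-T_{1/2}\varphi(y')|\le C\|\nabla_\Sigma\varphi\|_{L^2}|y-y'|+C_\varphi|y-y'|^2 .$$
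Subdividing the path in (G1) removes the quadratic term. By density, $\operatorname{Lip}(T_{1/2}\varphi)\le C\|\nabla_\Sigma\varphi\|_{L^2}$ for all $\varphi\in H^1$. The spectral theorem gives $\|\nabla_\Sigma T_{t-1/2}\varphi\|_{L^2}\le Ce^{-\lambda_1t}\|\varphi\|_{L^2}$ for $t\ge1$, which completes the proof. ∎

For a grid time $s$, let $Y^s$ solve (7) from $\pi(X_s)$ at time $s$, with the Brownian motion that drives $X$. Define the local error
$$\mathcal E(s)=\sup\big\{(\mathbb E|X_t-Y^s_t|^2)^{1/2}:\ t\in[s,s+2]\text{ a grid time}\big\}.$$

**Lemma B.2 (From local to global error).** *Let $\Delta t\le\frac14$ and let $t\ge3$ be a grid time. Choose grid times $s_0<\dots<s_n=t$ with $n\ge1$, $s_0\in[1,3]$ and all gaps in $[1,2]$. Then*
$$W_2(\rho_t,\rho_\Sigma)\le Ce^{-\lambda_1t}+C\sum_{k<n}e^{-\lambda_1(t-s_k)}\mathcal E(s_k).$$

*Proof.* Let $\mu_k$ be the law of $\pi(X_{s_k})$. Since $|\pi(x)-y|\le2|x-y|$ for $y\in\Sigma$,
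$$W_1(\mu_{k+1},\mu_kT_{s_{k+1}-s_k})\le2\mathcal E(s_k).$$
The measure $\mu=\mu_{n-1}T_{t-s_{n-1}}$ satisfies $W_2(\rho_t,\mu)\le\mathcal E(s_{n-1})$. Telescoping gives
$$(\mu-\rho_\Sigma)(\varphi)=(\mu_0-\rho_\Sigma)(T_{t-s_0}\varphi)+\sum_{k=0}^{n-2}(\mu_{k+1}-\mu_kT_{s_{k+1}-s_k})(T_{t-s_{k+1}}\varphi).$$
Write $\mu=u\rho_\Sigma$. By Lemma B.1 and duality, $\|u-1\|_{L^2}$ is at most the right-hand side of the claim.

It remains to show $W_2(\mu,\rho_\Sigma)\le2\lambda_1^{-1/2}\|u-1\|_{L^2}$, for which we follow [20]. Let $\chi\in H^1$ solve
$$\int\langle\nabla_\Sigma\chi,\nabla_\Sigma\varphi\rangle d\rho_\Sigma=\int(u-1)\varphi\,d\rho_\Sigma\quad\text{for all }\varphi\in H^1 .$$
Then $\|\nabla_\Sigma\chi\|_{L^2}\le\lambda_1^{-1/2}\|u-1\|_{L^2}$. The curve $r\mapsto(1-r+ru)\rho_\Sigma$ solves the continuity equation in $\mathbb R^d$ with velocity $\nabla_\Sigma\chi/(1-r+ru)$. By [24, Theorem 8.3.1], its $W_2$-speed is at most the $L^2$ norm of this velocity, hence at most $(1-r)^{-1/2}\|\nabla_\Sigma\chi\|_{L^2}$. Integrate over $r\in[0,1]$. ∎

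For $t\le3$, all upper bounds in Section 4 are trivial because $D$ is bounded. It therefore suffices to estimate $\mathcal E(s)$ for $s\ge1$. Below, $\underline t$ is the last grid time not exceeding $t$, and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$.

## C Proof of Theoretical Results – Equality-constrained OLLA

*Proof of Theorem 1.* In this proof, constants may depend on $\alpha$.

**Decay of the constraint.** Suppose $\Delta t>0$ and write $h^k=h(X_{t_k})$. A rejected proposal has $|h|>M\ge|h^k|$, so rejection only lowers $|h^{k+1}|$. Taylor's formula gives
$$|h^{k+1}|\le|(1-\alpha\Delta t)h^k+\zeta_k|+C(\Delta t^{3/2}+|\Delta W_k|^3),$$
where $\zeta_{k,i}=\Delta W_k^TP\nabla^2h_iP\Delta W_k-\Delta t\,\hat\tau_{k,i}$. (For $|\Delta W_k|>1$ this is trivial, since $|h^{k+1}|\le M$.) The vector $\zeta_k$ is conditionally centered, so
$$\mathbb E\big[|h^{k+1}|^2\mid X_r,\,r\le t_k\big]\le(1-\alpha\Delta t)^2|h^k|^2+C\Delta t^{3/2}|h^k|+C\Delta t^2\le|h^k|^2+C'\Delta t^2.\tag{8}$$
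If $\|h^k\|_{L^2}\le y$ with $y\ge\sqrt{\Delta t}$, the first inequality implies $\|h^{k+1}\|_{L^2}\le(1-\alpha\Delta t)y+C\Delta t^{3/2}$. By induction,
$$\|h(X_{\underline t})\|_{L^2}\le C(e^{-\alpha t}+\sqrt{\Delta t}).$$
For $\Delta t=0$, the same bound follows from (2).

**Coupling.** Put $r_t=|h(X_{\underline t})|+|X_t-X_{\underline t}|$. Let $\sigma$ be the first time $t\ge s$ at which $r_t$ exceeds a small fixed constant. The second inequality in (8), the maximal inequality for nonnegative supermartingales, and Gaussian tail bounds within steps give
$$\mathbb P(\sigma\le s+2)\le C(e^{-2\alpha s}+\Delta t).$$
For $\Delta t=0$, this again follows from (2).

Before $\sigma$ no step is rejected, and $Z=p(X)$ is an Itô process. We have $\nabla p=P$ on $\mathcal M$ and $P\nabla h^T=0$. Hence the drift and diffusion coefficients of $Z$ are $b(Z_t)+O(r_t)$ and $\sqrt2P(Z_t)+O(r_t)$. Itô's formula and Grönwall's inequality for $|Z-Y^s|^2$, stopped at $\sigma$, give
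$$\mathcal E(s)\le C(e^{-\alpha s}+\sqrt{\Delta t}).$$
Lemma B.2 completes the proof. ∎

## D Proof of Theoretical Results – Bias under Inequality Constraints

*Proof of Theorem 2.* By LICQ, there is $x_*\in\Sigma$ at which exactly one constraint $g_j$ vanishes. Choose smooth $\chi_1,\chi_2\ge0$ with compact support in the interior of $U\cap\{g_i<0\text{ for all }i\ne j\}$, such that $\chi_1(x_*)>0$ and $\chi_2=1$ on $\operatorname{supp}\chi_1$. Put
$$\varphi_1=\chi_1g_j,\qquad\varphi_2=\chi_2g_j^2,\qquad E=\{g_j=0\}.$$
Green's formula gives $\rho_\Sigma(\mathcal L\varphi_1)=c_1>0$ and $\rho_\Sigma(\mathcal L\varphi_2)=0$.

By (2), $g(X_t)\le0$ for large $t$. For such $t$, the drift of $\varphi_i(X_t)$ off $E$ is $\mathcal L\varphi_i+O(\alpha e^{-\alpha t})$. On $E$, the process $g_j(X_t)$ has drift $-\alpha\epsilon$ and zero diffusion coefficient. So on $E$ the drifts of $\varphi_1(X_t)$ and $\varphi_2(X_t)$ are $-\alpha\epsilon\chi_1$ and $0$.

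Let $\bar\rho_T=T^{-1}\int_0^T\rho_t\,dt$ and $m_T=\bar\rho_T(E\cap\operatorname{supp}\chi_1)$. Take expectations in Itô's formula and divide by $T$. As $T\to\infty$,
$$\bar\rho_T(\mathcal L\varphi_2)=\bar\rho_T(\mathbb 1_E\,2\chi_2\Gamma_{jj})+o(1)\ge c\,m_T-o(1),$$
$$\bar\rho_T(\mathcal L\varphi_1)=\bar\rho_T\big(\mathbb 1_E(\mathcal L\varphi_1+\alpha\epsilon\chi_1)\big)+o(1)\le C(1+\alpha\epsilon)m_T+o(1),$$
with $c,C$ independent of $\alpha$ and $\epsilon$.

Let $\delta=\limsup_tW_1(\rho_t,\rho_\Sigma)$. Both functions $\mathcal L\varphi_i$ are Lipschitz. The first line therefore gives $\limsup_Tm_T\le C\delta$. The second then gives $c_1-C\delta\le C(1+\alpha\epsilon)\delta$, which proves the claim. ∎

## E Proof of Theoretical Results – Mixed-constrained OLLA

Theorem 3 is trivial for bounded $\alpha$, so we assume that $\alpha$ is large and $\Delta t\le\alpha^{-2}$. With $K_*$ from Lemma A.2, set
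$$w=\frac{\sqrt{\ln\alpha}}{\alpha},\qquad\eta=\frac{K_*\ln\alpha}{\alpha}.$$
As $\alpha\to\infty$, we have $w=o(\eta)$, $\alpha w^2\le\eta$ and $\alpha\eta\to\infty$. Fix a grid time $s\ge1$.

### E.1 Landing in a Thin Layer

**Lemma E.1.** *For a suitable constant $C_0$, the stopping time*
$$\sigma=\inf\{t\ge s:\operatorname{vio}(X_t)+|X_t-X_{\underline t}|>C_0w\}$$
*satisfies $\mathbb P(\sigma\le s+2)\le\alpha^{-2}$.*

*Proof.* For $\Delta t=0$, use (2). Otherwise, let $t_{k_0}$ be the last grid time not exceeding $s-1$. Consider the at most $5/\Delta t$ steps from $t_{k_0}$ until just after $s+2$, and put
$$S_k=\sum_{k_0\le i<k}(1-\alpha\Delta t)^{k-1-i}|\Delta W_i|^2 .$$
A standard Gaussian vector $\zeta$ satisfies $\mathbb Ee^{a|\zeta|^2}\le e^{2da}$ for $0\le a\le\frac14$. Hence
$$\mathbb P(S_k>w)\le e^{-(w-2d/\alpha)/(4\Delta t)}\le e^{-w/(8\Delta t)}.$$
Consider the event that $S_k\le w$ and $\sup_{t_k\le t\le t_{k+1}}|W_t-W_{t_k}|\le Kw$ for all these steps. Its complement has probability at most $C\Delta t^{-1}e^{-cK^2w^2/\Delta t}$. For a large constant $K$, this is at most $\alpha^{-2}$ whenever $\Delta t\le\alpha^{-2}$. We work on this event.

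Let $X^+$ be the proposal from $X_{t_k}$, and put $\varrho_k=\Delta t+|\Delta W_k|^2$. Since $\alpha^2\Delta t\le1$, we have $|X^+-X_{t_k}|^2\le C\varrho_k$. All displacements within a step are $O(w)$. For $\varphi=|h|$, or $\varphi=g_j$ with $j$ active, Taylor's formula gives
$$\varphi(X^+)\le(1-\alpha\Delta t)\varphi(X_{t_k})+C\varrho_k .$$
For inactive $j$, we have $g_j(X^+)\le Cw<M$. A rejection therefore forces $\alpha\Delta t\,M\le C\varrho_k$. So, whether or not the step is rejected,
$$\operatorname{vio}(X_{t_{k+1}})\le\max\{Cw,\ (1-\alpha\Delta t)\operatorname{vio}(X_{t_k})+C\varrho_k\}.$$
Iterating gives $\operatorname{vio}(X_{t_k})\le Me^{-\alpha}+C(w+\alpha^{-1}+S_k)=O(w)$ for $t_k\ge s$. ∎

No step is rejected between $s$ and $\sigma$. On this interval, let $Z_t=p(X_t)$, and let $A=A_t=I_{X_{\underline t}}$ be the active set in use. By (G1),
$$|X_t-Z_t|+\operatorname{dist}(Z_t,\Sigma)+\max_jg_j(Z_t)^++|g_A(Z_t)|\le Cw.\tag{9}$$

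**Lemma E.2 (SDE of the projected process).** *On $[s,\sigma)$ we have $dZ_t=q_t\,dt+\sqrt2Q_t\,dW_t$, where*
$$Q_t=P_A(Z_t)+O(\eta),\qquad q_t=\begin{cases}b(Z_t)+O(\eta),&A=\emptyset,\\-\alpha\big(\epsilon\nu_A(Z_t)+O(\eta)\big),&A\ne\emptyset,\end{cases}$$
*and $P_A$ is the orthogonal projector onto $\ker\nabla h\cap\ker\nabla g_A$.*

*Proof.* Apply Itô's formula to $p(X_t)$. The points $X_t$, $X_{\underline t}$ and $Z_t$ are within $O(w)$ of each other, and $\nabla p(X_t)=P(Z_t)+O(w)$. This gives the formula for $Q_t$.

If $A=\emptyset$, the landing and trace terms form a vector of size $O(\alpha w)$ in the range of $\nabla h(X_{\underline t})^T$. The map $\nabla p(X_t)$ sends it to a vector of size $O(\alpha w^2)=O(\eta)$. The remaining terms equal $b(Z_t)+O(w)$.

If $A\neq\emptyset$, then $J(X_{\underline t})=(0,\epsilon\mathbf 1)+O(w)$. Also $\nabla J^TG^{-1}(0,\mathbf 1)=\nu_A$ at $X_{\underline t}$, because both sides are the minimal-norm solution of $\nabla h\,v=0$, $\nabla g_Av=\mathbf 1$. All other drift terms are $O(1)=O(\alpha\eta)$. ∎

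Write $\mathcal A\varphi=\langle q_t,\nabla\varphi\rangle+\operatorname{Tr}(Q_t^T\nabla^2\varphi\,Q_t)$ for the drift of $\varphi(Z_t)$. Lemma A.1, (9) and compactness give
$$|\mathcal A\psi|\le C\ \text{ if }A=\emptyset,\qquad\mathcal A\psi\le-c\alpha\ \text{ if }A\ne\emptyset.\tag{10}$$

### E.2 Time Spent at Corners

Define
$$\Lambda_t=\alpha\int_s^{t\wedge\sigma}\mathbb 1_{|A_r|\ge2}\,dr .$$

**Lemma E.3.** *For a suitable constant $C_1\ge1$ and $\theta=C_1\eta\ln^2\alpha$, we have $\mathbb P(\Lambda_{s+2}\ge\theta)\le2\alpha^{-2}$.*

*Proof.* For $|I|\ge2$, put
$$v=\eta\mathbf 1-g_I(z),\qquad R=R_I=(v^TB_I(z)v)^{1/2},\qquad\ell=\mathbf 1^TB_I(z)v .$$
Thus $R_I$ measures the distance to a copy of the corner shifted outward by $\eta$. By (9) and $w=o(\eta)$, we have $R_I\asymp\eta+|g_I|$ along $Z$. Define
$$\varphi_I=\ln R+K_1R\quad(|I|=2),\qquad\varphi_I=\ln R+\delta\,\ell/R\quad(|I|\ge3),$$
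with constants $K_1$ large and $\delta$ small. Then $\nabla\varphi_I=O(1/R)$ and $\nabla^2\varphi_I=O(1/R^2)$. We claim that
$$\mathcal A\varphi_I\ge\begin{cases}-C,&A=\emptyset,\\ \alpha\big(c\eta R_I^{-2}+c\,\mathbb 1_{|I|\ge3}R_I^{-1}-C\big),&\emptyset\ne A\subset I,\\-C\alpha/R_{I\cup A},&A\not\subset I.\end{cases}\tag{11}$$
The first two bounds are trivial if $|g_I|>r_0$, since then $R\ge c$. In proving them we may therefore assume $B_I=\Gamma_I^{-1}$.

**Case $A=\emptyset$.** The leading part of $\mathcal A$ is $\sum_{i,j\in I}\Gamma_{ij}\partial_{v_i}\partial_{v_j}$. This is the Laplacian in coordinates in which $R$ is the Euclidean norm. Using $\eta\le CR$ to bound the errors from Lemma E.2, we obtain
$$\mathcal A\ln R=\frac{|I|-2}{R^2}+O(R^{-1}),\qquad\mathcal AR=\frac{|I|-1}{R}+O(1),\qquad\mathcal A(\ell/R)=O(R^{-2}).$$
The bound follows for large $K_1$ and small $\delta$.

**Case $\emptyset\ne A\subset I$.** By (4),
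$$-\langle\nabla R,\nu_A\rangle=\frac{\langle v,\xi^A\rangle}{R}+O(R),\qquad-\langle\nabla\ell,\nu_A\rangle=\langle\mathbf 1,\xi^A\rangle+O(R).$$
Here $\langle v,\xi^A\rangle=\eta\langle\mathbf 1,\xi^A\rangle+O(w)\asymp\eta$. Hence the derivatives of $\ln R$, $R$ and $\ell/R$ along $q_t/\alpha$ are bounded below, respectively, by
$$c\eta R^{-2}-C,\qquad -C,\qquad cR^{-1}-C\eta R^{-2}-C .$$
The second-order term is $O(R^{-2})=o(\alpha\eta R^{-2})$. The bound follows for small $\delta$.

**Case $A\not\subset I$.** We have $|\mathcal A\varphi_I|\le C\alpha/R_I$, and $R_{I\cup A}\le CR_I$ by (9). This completes the proof of (11).

Now set
$$\varphi=\sum_{|I|\ge2}K_2^{|I|}\varphi_I-K_3\psi .$$
In the third case of (11), $|I\cup A|\ge|I|+1\ge3$. For large $K_2$, that loss is therefore absorbed by the gain $c\alpha/R_{I\cup A}$ of the term indexed by $I\cup A$. For large $K_3$, (10) absorbs the terms $-C\alpha$. If $|A|\ge2$, the term $I=A$ still contributes $c\alpha\eta/R_A^2\ge c\alpha/\eta$. Thus
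$$\mathcal A\varphi\ge c\,\frac\alpha\eta\,\mathbb 1_{|A|\ge2}-C,\qquad|\varphi(Z_t)|\le C\ln\alpha .$$
By Itô's formula, for every stopping time $T\in[s,s+2]$,
$$\mathbb E[\Lambda_{s+2}-\Lambda_T\mid\mathcal F_T]\le a:=C\eta\ln\alpha .$$
Iterating this bound (Khasminskii's lemma) gives $\mathbb E\Lambda_{s+2}^k\le k!\,a^k$, so $\mathbb Ee^{\Lambda_{s+2}/(2a)}\le2$. Take $\theta\ge4a\ln\alpha$ and apply Markov's inequality. ∎

### E.3 Upper Bound of the Local Error

**Proposition E.1.** *We have $\mathcal E(s)\le C\eta\ln^2\alpha$. If no two of the $g_j$ vanish at a common point of $\Sigma$, then $\mathcal E(s)\le C\eta$.*

*Proof.* Write $Y=Y^s$. With $\Psi$ from Lemma A.2, define
$$V(z,y)=|z-y|^2+\eta^2\Psi(y,u),\qquad u=\frac{g(z)-g(y)}{\eta}.$$
Then
$$V\asymp|z-y|^2+\eta^2,\qquad\nabla V=O(\sqrt V),\qquad\nabla^2V=O(1),\qquad\sqrt V\le V/\eta=o(\alpha V).$$

We record two further properties. First, let $a,a'$ be bounded vectors with $|a-a'|=O(\sqrt V)$. The first and second derivatives of $g(z)-g(y)$ along $(a,a')$ are then $O(\sqrt V)$. The chain rule gives
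$$\partial_{(a,a')}V=O(V),\qquad\partial^2_{(a,a')}V=O(V).\tag{12}$$
Second, for $z,y\in\mathcal M\cap U$, (G2) gives
$$\langle\nabla_zV,n_j(z)\rangle=\eta F_j+O(V),\qquad-\langle\nabla_yV,n_j(y)\rangle=\eta F_j+O(V).\tag{13}$$
We now bound the terms in Itô's formula for $V(Z_t,Y_t)$ before $\sigma$.

**Reflection of $Y$.** When $L^j$ grows, $g_j(Y)=0$, so $u_j\le1$ by (9). By (13) and Lemma A.2(1), the coefficient of $dL^j$ is at most $CV$.

**No active constraint.** By Lemma E.2, (12) applies to the pairs $(q_t,b(Y))$ and $(Q_te_k,P(Y)e_k)$. So the drift and the diffusion coefficient of $V$ are both $O(V)$.

**One active constraint, $A=\{j\}$.** Here $\nu_A=n_j/\Gamma_{jj}$. By (13), the first-order part of the drift is
$$-\frac{\epsilon\alpha\eta F_j}{\Gamma_{jj}(Z)}+O(\alpha V).$$
The second-order part is $\sum_k\partial^2_{(Q_te_k,P(Y)e_k)}V$, for any orthonormal basis $(e_k)$. Take $e_1=n_j(Z)/|n_j(Z)|$. For $k\ge2$ we have $Q_te_k=P(Z)e_k+O(\eta)$, so these terms are $O(V)$ by (12). For $k=1$ we have $Q_te_1=O(\eta)$ and $P(Y)e_1=e_1+O(\sqrt V)$. This term therefore equals
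$$2+\frac{\mathcal D_j^2\Psi}{\Gamma_{jj}(Z)}+O(\sqrt V)=\frac{\mathcal D_jF_j}{\Gamma_{jj}(Z)}+O(\sqrt V).$$
By (9), $u_j\ge-1+|g_j(Y)|/\eta$, so one of the alternatives in Lemma A.2(2) holds. Since $\alpha\eta=K_*\ln\alpha$, that lemma bounds the total drift:
$$\frac{\mathcal D_jF_j-\epsilon\alpha\eta F_j}{\Gamma_{jj}(Z)}+O(\alpha V)\le\frac{C\eta}{\alpha}+C\alpha V\le C'\alpha V.\tag{14}$$

**Several active constraints.** The drift is at most $C\alpha\sqrt V+C\le C'\alpha\sqrt V$.

**Weighting.** Let $\tilde V=e^{K(\psi(Z)+\psi(Y))}V$. Divide each term of its Itô expansion by the exponential factor.

- The coefficient of $dL^j$ is at most $(C-cK)V$, by Lemma A.1.
- If $A=\emptyset$, the drift is at most $C_KV$.
- If $A\ne\emptyset$, (10) bounds the drift by
$$(C-cK)\alpha V+C_K(V+\sqrt V)+C\alpha\sqrt V\,\mathbb 1_{|A|\ge2}.$$
The middle term, which includes the cross variation, is $o(\alpha V)$.

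Fix $K$ large. For all large $\alpha$, we obtain
$$d\tilde V\le C\tilde V\,dt+C\sqrt{\tilde V}\,d\Lambda+d(\text{martingale}).$$

**Conclusion.** Let $\sigma'=\sigma\wedge\inf\{t:\Lambda_t\ge\theta\}$. Since $2\sqrt{\tilde V}\le(\tilde V+\theta^2)/\theta$, the process
$$e^{-C(t-s)-C\Lambda_t/\theta}\,(\tilde V_t+\theta^2),$$
stopped at $\sigma'$, is a supermartingale on $\{\sigma>s\}$. On this event $\tilde V_s\le C\eta^2$ by (9). The exponential factor is bounded below up to time $\sigma'\wedge(s+2)$. Therefore, for $t\le s+2$,
$$\mathbb E\big[|X_t-Y_t|^2;\ \sigma'>t\big]\le C\theta^2 .$$
By Lemmas E.1 and E.3, $\mathbb P(\sigma'\le s+2)\le3\alpha^{-2}$. Since $D$ is bounded, $\mathcal E(s)\le C\theta$.

If no two of the $g_j$ vanish together on $\Sigma$, then (9) and compactness force $|A|\le1$ before $\sigma$. Then $\Lambda\equiv0$, and the same argument works with $\theta=\eta$. ∎

### E.4 Convergence Results

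*Proof of Theorem 3.* Insert Proposition E.1 into Lemma B.2 and sum the geometric series. ∎

*Proof of Corollary 2.* Fix a large $s$ and put $\alpha=\alpha_s$. On $[s,s+2]$ we have $\alpha\le\alpha_t\le e^{2\gamma}\alpha$. As in (2),
$$\operatorname{vio}(X_t)\le Me^{-(\alpha_t-1)/\gamma}\le w ,$$
so Lemma E.1 holds.

Lemma E.2 holds with $\alpha_t$ in place of $\alpha$ in $q_t$. This changes only the constants in (10) and (11). Inequality (14) also persists, because $\alpha_t\ge\alpha$ and $F_j+C\alpha^{-2}\ge0$ by Lemma A.2(2). Hence
$$\mathcal E(s)\le C_\gamma s^3e^{-\gamma s}.$$
This bound extends to all $s\ge1$ because $D$ is bounded. Since $\gamma>\lambda_1$, Lemma B.2 gives the claim. ∎
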